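# Learning Commuting Rotations with Independent Angles: An Efficient Algorithm and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

How much experience does it take to learn the transformations that act on a stimulus? We study this question in the toroidal model of Cohen and Welling. Each independent observation pairs a white Gaussian frame in $\mathbb R^d$ with a noisy copy, rotated by independent random angles in $d/2$ unknown orthogonal planes. Our answer involves one number, the *crowding index* $h$: the largest $m$ such that $m$ of the circular means of the angles lie in a disc of radius $m^{-1/2}$. If every angle fluctuates nondegenerately, a polynomial-time algorithm recovers all planes from $h^2$ pairs, up to logarithmic factors. At any fixed positive noise level, polynomial estimators of degree $D$ fail with $h^2/\mathrm{poly}(D)$ pairs. The bounds match for each such choice of angle distributions. The threshold is $d^2$ when the circular means coincide, $d^{4/3}$ when they are evenly spread along a curve, and $d$ when they are evenly spread over a region. Exhaustive search needs only about $d$ pairs in all three cases.

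## 1 Introduction

An animal that learns how images move must do so from a limited number of frames, without being told which motion occurred. A theory of such learning should therefore say how many frames are needed, and which features of the motion make the task hard.

Rao and Ruderman [14] posed the task as learning a Lie group. Cohen and Welling [4] treated commutative groups, whose irreducible representations are orthogonal planes, and gave each plane an independent random angle. Two neural algorithms for finding these planes were proposed in [1]. One diagonalizes the average bivector of consecutive frames, and the other diagonalizes the covariance of their difference. That analysis concerns exact averages and assumes distinct eigenvalues. With finitely many frames this assumption is delicate, since $d/2$ bounded real eigenvalues have typical gaps of order at most $1/d$.

Our starting point is that the two statistics of [1] are the imaginary and real parts of one normal matrix. The way its eigenvalues crowd together in the complex plane defines an index $h$, of order between $\sqrt d$ and $d$. For independent pairs with white Gaussian first frames and independent angles, we prove three results.

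1. If the angles fluctuate nondegenerately, all planes can be learned in polynomial time from $h^2$ pairs, up to logarithms. No eigenvalue gap is needed.
2. With observation noise of fixed positive size, low-degree polynomial estimators need $h^2$ pairs, up to a power of the degree. This holds for every choice of angle distributions.
3. Under the same nondegeneracy condition, exhaustive search needs only $d$ pairs, up to logarithms.

The closest earlier result is that of Auddy and Yuan [2], who found worst-case statistical and low-degree thresholds $d$ and $d^2$ for independent component analysis. To our knowledge, neither a threshold for each instance nor the intermediate exponents were known for transformation learning. Guarantees for joint diagonalization [9] assume access to approximations of the commuting matrices. Here each matrix is seen only through its action on one vector.

Our proofs borrow several ideas. That asymmetric noise perturbs eigenvectors mildly was observed in [3, 7], and we use the Neumann-series method of [3]. Random contraction of a tensor and spectral truncation come from [13, 15]. The lower bound starts from the cumulant inequality of Schramm and Wein [16] and uses the connected expansion of unitary integrals [5, 8]. Related cumulant methods for invariant problems appear in [12]. Low-degree bounds are evidence of computational hardness, but they do not cover all efficient algorithms [10].

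## 2 Setup

Let $d=2k\ge4$. We observe independent copies $(x_t,y_t)$ of the pair

$$y=Ax+\sigma\xi,\qquad A=Q\,\mathrm{blockdiag}\big(R(\theta_1),\dots,R(\theta_k)\big)\,Q^\top. \tag{1}$$

Here $R(\theta)$ is the planar rotation by $\theta$, the orthogonal matrix $Q$ is fixed and unknown, and $x,\xi\sim N(0,I_d)$. The variables $x,\xi,\theta_1,\dots,\theta_k$ are independent, and the angle distributions are unknown. The noise level $\sigma\in[0,1]$ is known. The case $\sigma=0$ is the setting of the first simulation in [1].

The goal is to recover, up to order, the projectors $P_1,\dots,P_k$ onto the planes spanned by consecutive pairs of columns of $Q$.

Define the circular means and variances

$$\lambda_j=\mathbb E e^{i\theta_j},\qquad v_j=1-|\lambda_j|^2 .$$

Changing the sign of a column of $Q$ changes the sign of an angle, so we take $\operatorname{Im}\lambda_j\ge0$. The normal matrix $\bar A=\mathbb EA$ has eigenvalues $\lambda_j$ and $\bar\lambda_j$. The mean bivector is $\bar A-\bar A^\top$, and the difference covariance is $(2+\sigma^2)I-\bar A-\bar A^\top$. The two algorithms of [1] thus see $\operatorname{Im}\lambda_j$ and $\operatorname{Re}\lambda_j$, respectively.

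For the upper bounds we assume that, for a known constant $\kappa>0$,

$$\operatorname{Cov}(\cos\theta_j,\sin\theta_j)\succeq\kappa I_2\quad\text{for all }j. \tag{F}$$

This holds for uniform angles and for Gaussian angles whose variances are bounded below. It implies $v_j\ge2\kappa$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor.

## 3 Learning the irreducible representation from few frames

### 3.1 The crowding index

**Definition.** The *crowding index* $h$ is the largest integer $m$ such that some closed disc of radius $m^{-1/2}$ contains at least $m$ of $\lambda_1,\dots,\lambda_k$, counted with multiplicity.

The heuristic is as follows. Second moments cannot split a cluster of $m$ planes of radius $\rho$ until $n\rho^2\approx m$. Fourth moments resolve it efficiently once $n\approx m^2$. The two requirements meet at $\rho=m^{-1/2}$.

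We record one consequence of the definition. Let $b\ge h$. A disc of radius $(\lfloor b\rfloor+1)^{-1/2}$ contains at most $b$ of the $\lambda_j$. Covering by such discs gives

$$\#\{j:|\lambda_j-z|\le\rho\}\le C\rho^2b^2\qquad(z\in\mathbb C,\ \rho\ge b^{-1/2}). \tag{2}$$

In particular, $d\le Ch^2$.

### 3.2 Upper and lower bounds

**Theorem 1.** *Assume (1) and (F). There is a randomized polynomial-time algorithm with the following property. If $n\ge n_0(\kappa)$ and*
$$n\ge h^2\log^{40}n,$$
*then from $4n$ pairs it returns, with probability at least $1-1/n$, projectors satisfying, after reordering,*
$$\max_j\|\hat P_j-P_j\|\le\sqrt{d/n}\,\log^7n .$$

The algorithm does not need to know $h$. We count arithmetic operations and eigendecompositions, and the exponent of the running time is an absolute constant. We have not optimized any exponents.

For the lower bound, choose a set $S$ of $h$ indices whose $\lambda_j$ lie in a disc of radius $h^{-1/2}$. Identify the corresponding coordinate planes with $\mathbb C^h$. Let $Q$ act there as a Haar-distributed unitary matrix $U$, and as the identity elsewhere. Since the planes have no observable order, we ask for the tensor

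$$T=\sum_{j\in S}P_j\otimes P_j,\qquad \|T\|_F^2=4h .$$

Learning the planes is at least as hard as estimating $T$. Indeed, $T/2$ is the orthogonal projector onto $\operatorname{span}\{P_j:j\in S\}$. If $\|\hat P_j-P_j\|\le\varepsilon$, twice the projector onto $\operatorname{span}\{\hat P_j:j\in S\}$ estimates $T$ with squared error at most $16\varepsilon^2h$.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds in model (1), for all angle distributions, all $0<\sigma\le1$ and all $D\ge1$. If*
$$1\le n\le \sigma^8h^2/(CD)^C,$$
*then every estimator $\hat T$ whose entries are polynomials of degree at most $D$ in the $n$ pairs satisfies*
$$\mathbb E\|\hat T-T\|_F^2\ge4h-9 .$$

Such an estimator is barely better than zero, even if it knows $S$ and the angle distributions. The next result shows that, when $h^2$ is much larger than $d$, the missing resource is not information.

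**Theorem 3.** *Assume (1) and (F). If $n\ge n_0(\kappa)$ and $n\ge d\log^3n$, an exhaustive search using $2n$ pairs achieves, after reordering, $\max_j\|\hat P_j-P_j\|\le C(\kappa)\sqrt{d/n}\,\log n$ with probability at least $1-1/n$.*

## 4 Algorithm based on localization and fourth moments

In this section and Appendices A–C, we set $L=\log n$ and take $n$ large. Constants $C$ may depend on $\kappa$, and $o(1)$ refers to $n\to\infty$, uniformly in the other parameters. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We may therefore intersect polynomially many such events. For a symmetric matrix $H$, let $\operatorname{top}(H)$ be the projector onto its two leading eigenvectors.

Split the data into four batches of size $n$, and put

$$b=\sqrt n/L^{20},\qquad r=b^{-1/2}.$$

Under the hypothesis of Theorem 1, $h\le b$ and $d\le CnL^{-40}$.

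### 4.1 Localizing the planes

Arrange the first batch in $d\times n$ matrices $X,Y$, and form the least-squares predictor

$$\hat A=YX^\top(XX^\top)^{-1}.$$

For each grid point $z\in r(\mathbb Z+i\mathbb Z)$ with $|z|\le2$, let $W_z$ be the projector onto the right singular vectors of $\hat A-zI$ with singular value at most $Lr$. Let $\Pi_z$ be the spectral projector of the real symmetric matrix $W_z+\overline{W_z}$ for eigenvalues at least $L^{-2}$. We call $\Pi_z$ a *window*.

**Lemma 1.** *W.o.p., every window has rank at most $CbL^3$. Moreover, whenever $|\lambda_j-z|\le r$,*
$$\|(I-\Pi_z)P_j\|_F\le 10/L,\qquad v_l\|\Pi_zP_l\|^2\le v_j+1/L\quad\text{for all }l. \tag{3}$$

The proof is in Appendix B. A perturbation bound in operator norm would not suffice, because $\|\hat A-\bar A\|$ can be polynomially larger than $r$.

### 4.2 Finding a plane inside a window

For symmetric $M$, define

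$$\mathcal T(M)=\mathbb E\big[(A-\bar A)M(A-\bar A)^\top\big].$$

Since the angles are independent, $\mathcal T(M)$ is block diagonal with respect to the planes. On plane $j$, the matrix $A-\bar A$ equals $\tilde cI+\tilde sJ$. Here $\tilde c,\tilde s$ are the centered cosine and sine of $\theta_j$, and $J$ is the quarter turn. This matrix is a multiple of a rotation, and $\mathbb E(\tilde c^2+\tilde s^2)=v_j$. Hence

$$\mathcal T(P_j)=\mathcal T^*(P_j)=v_jP_j,\qquad \|P_j\mathcal T(M)P_j\|_F\le v_j\|P_jMP_j\|_F. \tag{4}$$

For a unit vector $w$ in plane $j$, the matrix $\mathcal T(ww^\top)$ is the covariance in (F), written in the basis $(w,Jw)$. So for $M\succeq0$,

$$\kappa\operatorname{tr}(P_jM)\,P_j\preceq P_j\mathcal T(M)P_j\preceq\operatorname{tr}(P_jM)\,P_j. \tag{5}$$

Let $\Pi$ be a projector. On symmetric matrices with $M=\Pi M\Pi$, put $\mathcal T_\Pi(M)=\Pi\mathcal T(M)\Pi$. We estimate this map from one batch by

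$$\hat{\mathcal T}_\Pi(M)=\frac1{2n}\sum_t(x_t^\top Mx_t-\operatorname{tr}M)\,\Pi\big(y_ty_t^\top-(1+\sigma^2)I\big)\Pi-\hat BM\hat B^\top, \tag{6}$$

where $\hat B=\frac1n\sum_t\Pi y_tx_t^\top\Pi$.

**Lemma 2.** *Fix a projector $\Pi$ of rank $m$.*

*(a) If $m\le nL^{-12}$, then for each fixed $M$, w.o.p. $\|\hat{\mathcal T}_\Pi(M)-\mathcal T_\Pi(M)\|\le CL^6\sqrt{m/n}\,\|M\|_F$.*

*(b) If $m^2\le nL^{-12}$, then w.o.p., simultaneously for all $M$, $\|\hat{\mathcal T}_\Pi(M)-\mathcal T_\Pi(M)\|_F\le CL^6(m/\sqrt n)\|M\|_F$.*

The proof is in Appendix A. Part (b) explains why we need windows: their rank is below $\sqrt n$.

**Algorithm 1: Localize, contract and test**

1. From batch 1, compute the windows $\Pi_z$.
2. From batch 2, compute $\hat{\mathcal T}_{\Pi_z}$ for each $z$. Let $\mathcal W_z$ be the span of its right singular vectors with singular value at least $\kappa$.
3. For each $z$, draw $n^{13}$ independent standard Gaussian elements $G$ of $\mathcal W_z$. From batch 3, compute the *candidates* $\operatorname{top}(\hat{\mathcal T}_{\Pi_z}(G))$.
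4. For each candidate $P$, compute $H=\hat{\mathcal T}_I(P)$ from batch 4. *Accept* $H$ if its second largest eigenvalue is at least $\kappa$ and its third is at most $\kappa^2/4$.
5. Among the projectors $\operatorname{top}(H)$ with $H$ accepted, return a maximal subset with pairwise operator-norm distances at least $1/2$.

**Lemma 3.** *W.o.p., every $P_j$ is within $o(1)$ of some candidate.*

The proof is in Appendix C.

### 4.3 Full dimension: testing the candidates

**Lemma 4.** *Let $P$ be a rank-two projector, and let $H$ be symmetric with $\|H-\mathcal T(P)\|\le\eta=o(1)$. If $H$ is accepted, then $\operatorname{top}(H)$ is within $C\eta$ of some $P_j$. If $\|P-P_j\|=o(1)$, then $H$ is accepted and $\operatorname{top}(H)$ is within $C\eta$ of that $P_j$.*

*Proof.* If $H$ is accepted, the second eigenvalue of $\mathcal T(P)$ is at least $\kappa-\eta$, and the third is at most $\kappa^2/4+\eta$. By (5), the smaller eigenvalue of each block is at least $\kappa$ times the larger. If the two leading eigenvalues came from different blocks, there would be four eigenvalues of size at least $\kappa(\kappa-\eta)$, a contradiction. So $\operatorname{top}(\mathcal T(P))$ is some $P_j$, with a spectral gap of at least $\kappa/2$. The Davis–Kahan inequality gives the first claim. The second follows because $H=v_jP_j+o(1)$ by (4), and $v_j\ge2\kappa$. ∎

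*Proof of Theorem 1.* There are polynomially many candidates, and they are independent of batch 4. By Lemma 2(a), w.o.p. Lemma 4 applies to all of them, with $\eta=CL^6\sqrt{d/n}=o(1)$. Every accepted matrix therefore yields a true plane up to error $C\eta$, and by Lemma 3 every plane occurs. Distinct planes are at distance 1, so step 5 keeps exactly one estimate of each. ∎

*Proof of Theorem 3.* Take a $1/L$-net of the rank-two projectors and a $1/4$-net of the unit sphere. Their product has at most $(CL)^{Cd}$ elements $(P,w)$. Given two pairs $(x,y)$ and $(x',y')$, the quantity

$$\tfrac12(x^\top Px-2)(w^\top y)^2-(w^\top y)(w^\top y')\,x^\top Px'$$

has mean $w^\top\mathcal T(P)w$ and bounded variance. Divide its $n$ copies into $\lceil dL^2\rceil$ groups and take the median of the group means. By the Chebyshev and Hoeffding inequalities, the error exceeds $CL\sqrt{d/n}$ with probability at most $e^{-cdL^2}$, where $c>0$ is absolute. So w.o.p. all these estimates are accurate.

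For each $P$, choose a symmetric $H$ that minimizes the largest discrepancy between $w^\top Hw$ and the estimates. Then $\|H-\mathcal T(P)\|\le CL\sqrt{d/n}=o(1)$. Apply the acceptance test and step 5, and conclude by Lemma 4. ∎

## 5 Lower bound based on cumulants

This section proves Theorem 2. All constants here are absolute. For random tensors, $\operatorname{cum}(Z_0,\dots,Z_a)$ denotes the tensor of all joint cumulants formed with one entry of each argument.

### 5.1 Reduction to cumulants

We use the following result [16, Theorem 2.2]. Suppose we observe $s+\sigma\xi$, where $\xi$ is standard Gaussian and independent of the pair $(\tau,s)$, with $\tau$ a scalar and all moments finite. Then every polynomial $f$ of degree at most $D$ in the observation satisfies

$$\mathbb E(f-\tau)^2\ge\mathbb E\tau^2-\sum_{p=0}^D\frac{\|\operatorname{cum}(\tau,s,\dots,s)\|_F^2}{p!\,\sigma^{2p}}, \tag{7}$$

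where $s$ appears $p$ times.

Let $z$ be the center of the disc that defines $S$. Condition on all $x_t$ and on the coordinates of the $y_t$ outside $S$. These are independent of $U$, and of the angles and noise in $S$.

From now on, vectors lie in $\mathbb C^h=\mathbb R^{2h}$, tensors are real, and $J$ is multiplication by $i$. Subtracting the known vector $zx_t$ from $y_t$ leaves $s_t+\sigma\xi_t$, where

$$s_t=\sum_{j\in S}(\alpha_{tj}I+\beta_{tj}J)P_jx_t,\qquad \alpha_{tj}+i\beta_{tj}=e^{i\theta_{tj}}-z .$$

Apply (7) to each entry of $T$ and average over the conditioning. This gives

$$\mathbb E\|\hat T-T\|_F^2\ge4h-\|\mathbb ET\|_F^2-\sum_{p=1}^D\sigma^{-2p}\sum_{t_1,\dots,t_p}\mathbb E_X\|\operatorname{cum}(T,s_{t_1},\dots,s_{t_p}\mid X)\|_F^2 . \tag{8}$$

The matrix $P_j$ is the real form of $u_ju_j^*$, where $u_j$ is a column of $U$. Passing to real forms multiplies squared norms by 2 in each tensor factor. Since $\mathbb E(u_ju_j^*)^{\otimes2}$ is the projector onto symmetric tensors divided by $h(h+1)/2$, we get $\|\mathbb ET\|_F^2=8h/(h+1)\le8$. It remains to show that the last sum in (8) is at most 1.

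### 5.2 Cumulants of a random basis

**Lemma 5.** *For $i=0,\dots,a$, let $Z_i=\sum_{j\in S}c_{ij}P_j^{\otimes m_i}$, with $m_i\ge1$ and deterministic real coefficients $|c_{ij}|\le\gamma_i$. Put $q=\sum_im_i$. If $q\ge2$ and $h\ge q^2$, then*
$$\|\operatorname{cum}(Z_0,\dots,Z_a)\|_F^2\le q^{8q}\,h^{2-q}\prod_i\gamma_i^2 .$$

The proof is in Appendix D. We apply the lemma with $Z_0=T$, whose two factors cancel the $h^2$. Each further factor $P_j$ then contributes $1/h$.

### 5.3 Summing over frames

Fix $t_1,\dots,t_p$, and let $m_t$ be the number of occurrences of the time $t$. We apply the law of total cumulance, conditioning on $U$. Given $U$ and $X$, the tensor $T$ is constant and different times are independent. So the cumulant in (8) is a sum over at most $p^p$ partitions of $\{1,\dots,p\}$ into blocks, each block having a single time. Each summand is the joint cumulant, over $U$, of $T$ and the conditional cumulants of the blocks.

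By independence of the angles, a block of size $m$ at time $t$ has conditional cumulant

$$\sum_{e\in\{0,1\}^m}(J^{e_1}\otimes\dots\otimes J^{e_m})\Big(\sum_{j\in S}c_{j,e}P_j^{\otimes m}\Big)x_t^{\otimes m}. \tag{9}$$

Here $c_{j,e}$ is a joint cumulant of copies of $\alpha_{tj}$ and $\beta_{tj}$. For $m=1$, the choice of $S$ gives $|c_{j,e}|\le h^{-1/2}$. For $m\ge2$, it is a cumulant of sines and cosines, so $|c_{j,e}|\le m^m$.

One case needs a cancellation. Suppose $m_t=2$ and the two occurrences form one block. In (9), write $x_tx_t^\top=(x_tx_t^\top-I)+I$. The identity contributes $\sum_jv_jP_j$. Constants do not affect joint cumulants of order at least two, and $\sum_jP_j=I$. We may therefore replace this contribution by

$$\sum_{j\in S}(v_j-v_{j_0})P_j,\qquad |v_j-v_{j_0}|\le4h^{-1/2}, \tag{10}$$

for any fixed $j_0\in S$.

After these expansions, each partition gives at most $3^p$ terms. Up to orthogonal maps $J$, each term is a tensor $K$ from Lemma 5 contracted with a product $\bigotimes_t\chi_t$. Here $\chi_t$ is $x_t^{\otimes m_t}$, or $x_tx_t^\top-I$, or the scalar 1. The $\chi_t$ are independent, so the mean squared norm of the term is at most

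$$\|K\|_F^2\prod_t\|\mathbb E\chi_t\chi_t^\top\|,$$

where each $\chi_t$ is viewed as a vector.

For $\chi=xx^\top-I$, this operator norm is 2. For $\chi=x^{\otimes m}$, Wick's formula gives at most $(2m)^m$ pairings, each of operator norm at most $(2h)^{\lfloor m/2\rfloor}$. Apart from an overall factor $(Cp)^{Cp}$, the contribution of a time $t$ is thus bounded as follows.

| Case | Squared coefficients | Factors $P_j$ | Contraction | Product |
|---|---|---|---|---|
| $m_t=1$ | $h^{-1}$ | $h^{-1}$ | $1$ | $h^{-2}$ |
| $m_t=2$, two blocks | $h^{-2}$ | $h^{-2}$ | $h$ | $h^{-3}$ |
| $m_t=2$, one block, centered part | $1$ | $h^{-2}$ | $1$ | $h^{-2}$ |
| $m_t=2$, one block, part (10) | $h^{-1}$ | $h^{-1}$ | $1$ | $h^{-2}$ |
| $m_t=m\ge3$ | $1$ | $h^{-m}$ | $h^{\lfloor m/2\rfloor}$ | $h^{-\lceil m/2\rceil}$ |

Lemma 5 applies because $q\le p+2$, and the hypothesis of Theorem 2 forces $h\ge(D+2)^2$. By the triangle inequality,

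$$\mathbb E_X\|\operatorname{cum}(T,s_{t_1},\dots,s_{t_p}\mid X)\|_F^2\le(Cp)^{Cp}\prod_{t:\,m_t\ge1}h^{-\max(2,\,m_t/2)} .$$

Put $\zeta=n/(\sigma^8h^2)\le1$. For every $m\ge1$,

$$n\,\sigma^{-2m}h^{-\max(2,\,m/2)}\le\zeta^{m/4}.$$

For $m\le4$ the left side is at most $\zeta$, and for $m\ge4$ we use $n\le n^{m/4}$.

There are at most $p^p$ patterns of equalities among $t_1,\dots,t_p$, and at most $n$ choices for each distinct time. Hence the last sum in (8) is at most $\sum_{p\ge1}\big((C_1D)^{C_1}\zeta^{1/4}\big)^p$, for an absolute constant $C_1$. This is at most 1 when the constant in Theorem 2 is large enough. ∎

## 6 Examples

Take Gaussian angles, as in the first simulation of [1]. Let their means and standard deviations lie in a fixed compact rectangle in $(0,\pi)\times(0,\infty)$. Then (F) holds. A mean $\mu$ and a standard deviation $s$ give $\lambda=e^{i\mu-s^2/2}$, and this map is bi-Lipschitz on the rectangle. Counting points in discs gives the following values, up to constant factors.

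| Parameters $(\mu_j,s_j)$ | Most points in a disc of radius $\rho\le1$ | $h$ | Threshold $h^2$ |
|---|---|---|---|
| All equal | $k$ | $d$ | $d^2$ |
| Evenly spaced on a fixed segment | $1+k\rho$ | $d^{2/3}$ | $d^{4/3}$ |
| An even grid filling the rectangle | $1+k\rho^2$ | $d^{1/2}$ | $d$ |

More generally, a count of order $1+k\rho^\alpha$ gives the threshold $d^{4/(2+\alpha)}$.

The second row extends the evenly spaced parameters of [1] to many planes. Uniform angles behave like the first row. For them, both population statistics of [1] are multiples of the identity, yet Theorem 1 still applies.

## 7 Conclusion

For white Gaussian frames, independent nondegenerate angles and fixed positive noise, the square of the crowding index is both an achievable sample size and a low-degree lower bound, up to logarithms and a power of the degree. Diversity of motion across planes lowers this cost. Diversity in both mean and variance lowers it to nearly linear.

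Three questions remain open. Our algorithm is offline, and we do not know whether local synaptic rules can match it. Our lower bound needs noise and does not cover $\sigma=0$. Finally, translations of images produce dependent angles, to which our theorems do not apply.

## A Proof of Lemma 2

We first prove a general estimate. Let $(f_t,g_t)$ be independent copies of a pair $(f,g)$ of vectors in $\mathbb R^N$, with $N\le n$. Suppose the projections of $f$ and $g$ on any unit vector have $s$-th moment norm at most $Cs^{3/2}$, for all $s\ge2$. Then w.o.p.

$$\Big\|\frac1n\sum_tf_tg_t^\top-\mathbb Efg^\top\Big\|\le L^6\sqrt{N/n}. \tag{11}$$

To see this, take $s=L^{5/4}$. By the Minkowski and Markov inequalities, $\|f\|,\|g\|\le L^2\sqrt N$ outside an event of probability $2e^{-s}$. Setting $fg^\top$ to zero on that event changes its mean by $n^{-\omega(1)}$. After centering, the truncated matrix has norm at most $R=2NL^4$, and its left and right variances have norm at most $V=CNL^4$. The matrix Bernstein inequality [17] bounds the average of $n$ copies by $C(\sqrt{Vs/n}+Rs/n)$, outside probability $2Ne^{-s}$. This proves (11).

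Both $x$ and $y$ are marginally Gaussian, with $y\sim N(0,(1+\sigma^2)I)$. Applying (11) to $(\Pi y,\Pi x)$ gives

$$\|\hat B-\Pi\bar A\Pi\|\le L^6\sqrt{m/n}\le1 .$$

So $\hat BM\hat B^\top$ is within $3L^6\sqrt{m/n}\,\|M\|_F$ of $\Pi\bar AM\bar A^\top\Pi$ in Frobenius norm.

The first term of (6) has mean $\Pi\,\mathbb E[AMA^\top]\,\Pi$, because $\mathbb E[(x^\top Mx-\operatorname{tr}M)xx^\top]=2M$. The Gaussian quadratic form $\phi=(x^\top Mx-\operatorname{tr}M)/\|M\|_F$ has $s$-th moment norm at most $Cs$.

For (a), apply (11) to $(\phi\Pi y,\Pi y)$ and to $(\phi,1)$. For (b), apply it to $\Pi(yy^\top-(1+\sigma^2)I)\Pi$ and $\Pi(xx^\top-I)\Pi$, viewed as vectors of dimension at most $m^2$. ∎

## B Proof of Lemma 1

**The error matrix.** Work in an orthonormal basis $e_1,\dots,e_d$ of $\mathbb C^d$ made of common eigenvectors of the rotations, with one conjugate pair in each plane. Write $A_te_l=a_{tl}e_l$ and $\mu_l=\mathbb Ea_{tl}$. Put $E=\hat A-\bar A$.

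W.o.p., $XX^\top\succeq nI/4$ and $\|P_jx_t\|\le L$ for all $j,t$. Applying (11) to $(y-\bar Ax,x)$ also gives $\|E\|\le CL^{-14}$ w.o.p.

Condition on any $X$ with the first two properties. The entries of $E$ are

$$E_{lm}=\sum_t\big[(a_{tl}-\mu_l)\,e_l^*x_t+\sigma e_l^*\xi_t\big]\;x_t^\top(XX^\top)^{-1}e_m .$$

They are centered, and rows that belong to different planes are independent. Since $\sum_t|x_t^\top(XX^\top)^{-1}e_m|^2\le4/n$, each entry has $s$-th moment norm at most $C_0L\sqrt{s/n}$, for an absolute constant $C_0$.

**Powers of the rescaled error.** Fix a grid point $z$. Let $\Delta=\operatorname{diag}(\delta_l)$, where $\delta_l=\mu_l-z$ if $|\mu_l-z|>r$, and $\delta_l=r$ otherwise. Applying (2), to the $\lambda_j$ and to their conjugates, on $O(L)$ dyadic shells gives

$$\sum_l|\delta_l|^{-2}\le Cb^2L. \tag{12}$$

Put $K=\Delta^{-1}E$. For each plane $j$, let $w_j=C_0Ln^{-1/2}\max|\delta_l|^{-1}$, the maximum being over its two rows. Entries of $K$ in those rows have $s$-th moment norm at most $\sqrt s\,w_j$. By (12),

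$$\varepsilon^2:=\sum_jw_j^2\le CL^{-37}.$$

Expand $\|K^pe_m\|^{2s}$ into products of $N=2ps$ entries of $K$ or $\bar K$. Each product is determined by its $N$ row indices. Its expectation vanishes if some plane occurs exactly once among these rows. Otherwise, Hölder's inequality bounds it by $N^{N/2}$ times the product of the corresponding $w_j$.

There are at most $N^N$ patterns of coincidences among the planes, and $2^N$ choices of rows within planes. Also $\sum_jw_j^a\le\varepsilon^a$ for $a\ge2$. Therefore

$$\mathbb E\|K^pe_m\|^{2s}\le(2N^{3/2}\varepsilon)^N .$$

Take $s=\lceil L^2\rceil$ and $1\le p\le p_0=\lceil L\rceil$, so that $2N^{3/2}\varepsilon\le CL^{-14}$. By Markov's inequality, w.o.p. $\|K^pe_m\|\le L^{-2p}$ for all such $p$ and all $m$. In particular, $\|K^{p_0}\|\le\sqrt d\,L^{-2p_0}\le L^{-2}$. So $I+K$ is invertible, with

$$(I+K)^{-1}=\big(I-(-K)^{p_0}\big)^{-1}\sum_{p=0}^{p_0-1}(-K)^p .$$

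It follows that

$$\|(I+K)^{-1}e_m-e_m\|\le CL^{-2}\quad\text{for all }m. \tag{13}$$

**Rank of the window.** The matrix $\Delta+E=\Delta(I+K)$ differs from $\hat A-zI$ by at most $2r$ in norm. By (12) and (13),

$$\|(\Delta+E)^{-1}\|_F^2=\sum_m|\delta_m|^{-2}\|(I+K)^{-1}e_m\|^2\le Cb^2L .$$

Hence $\hat A-zI$ has at most $(Lr+2r)^2\,Cb^2L\le CbL^3$ singular values of size at most $Lr$. The rank of $\Pi_z$ is at most twice this number.

**Nearby planes.** Suppose $\mu_m=\lambda_j$ and $|\lambda_j-z|\le r$. The vector $u=(I+K)^{-1}e_m$ satisfies $(\Delta+E)u=re_m$. So $\|(\hat A-zI)u\|\le5r$, and thus $\|(I-W_z)u\|\le5/L$.

The definition of $\Pi_z$ gives $\|(I-\Pi_z)W_z\|\le1/L$. Together with (13), this yields $\|(I-\Pi_z)e_m\|\le7/L$. The same bound holds for $\bar e_m$, since $\Pi_z$ is real. This proves the first part of (3).

**Other planes.** The second part of (3) is trivial unless $v_l>v_j+1/L$. In that case $|\lambda_j|-|\lambda_l|>1/(2L)$, so both $\lambda_l$ and $\bar\lambda_l$ are at distance at least $1/(3L)$ from $z$.

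Since $\|(\bar A-zI)W_z\|\le Lr+\|E\|\le L^{-10}$, both basis vectors $e$ of plane $l$ satisfy $\|W_ze\|\le3L^{-9}$. Finally, $\Pi_z\preceq L^2(W_z+\overline{W_z})$, so $\|\Pi_zP_l\|^2\le36L^{-16}\le1/L$. ∎

## C Proof of Lemma 3

Fix $j$ and a grid point $z$ with $|\lambda_j-z|\le r$. Assume the conclusion of Lemma 1, and write $\Pi=\Pi_z$ and $\mathcal W=\mathcal W_z$. The rank $m$ of $\Pi$ is at most $C\sqrt n\,L^{-17}$. By Lemma 2(b), the map computed from batch 2 is w.o.p. within $L^{-10}$ of $\mathcal T_\Pi$.

**The space $\mathcal W$ is small.** By (4), $\|\mathcal T_\Pi(M)\|_F^2\le\sum_l\|P_lMP_l\|_F^2$. Summing over an orthonormal basis shows that the squared singular values of $\mathcal T_\Pi$ add up to at most $\sum_l(\operatorname{tr}P_l\Pi)^2\le2m$. Weyl's inequality then gives $\dim\mathcal W\le8m/\kappa^2$.

Consequently, w.o.p. every draw satisfies $\|G\|_F\le CL\sqrt m$. By Lemma 2(a), every matrix $H=\hat{\mathcal T}_\Pi(G)$ computed from batch 3 then satisfies

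$$\|H-\Pi\mathcal T(G)\Pi\|\le CL^7m/\sqrt n=o(1). \tag{14}$$

**The space $\mathcal W$ nearly contains $P_j$.** Put $M_0=\Pi P_j\Pi$, so that $\|M_0-P_j\|_F\le C/L$ by (3). By (4), the batch-2 map satisfies

$$\|(\hat{\mathcal T}_\Pi^*\hat{\mathcal T}_\Pi-v_j^2)M_0\|_F\le C/L .$$

Since $v_j\ge2\kappa$, the component of $M_0$ orthogonal to $\mathcal W$ is $O(1/L)$. So $\mathcal W$ contains a matrix $F$ with $\|F\|_F=1$ and $\|F-P_j/\sqrt2\|_F\le C/L$.

**A good draw occurs.** Write $G=gF+G'$, where $g\sim N(0,1)$ is independent of $G'$. Each $P_lG'P_l$ is a centered Gaussian vector in a three-dimensional space, with covariance at most $\|\Pi P_l\|^4I$. By Gaussian concentration and $k\le n$, with probability at least $1/2$,

$$\|P_lG'P_l\|_F\le1.5\sqrt L\,\|\Pi P_l\|^2\quad\text{for all }l .$$

Call the draw *good* if this holds and $5\sqrt L\le g\le6\sqrt L$. A draw is good with probability at least $n^{-12.6}$. So w.o.p. one of the $n^{13}$ draws is good.

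**A good draw finds the plane.** Split the block-diagonal matrix $\mathcal T(G)$ as $B+B'$, where $B$ is its block on plane $j$. By (3) and (4), and since $5/\sqrt2-1.5>2$,

$$B\succeq2v_j\sqrt L\,P_j,\qquad\|B\|\le C\sqrt L,\qquad\|B'\|\le1.6\,v_j\sqrt L .$$

Put $H_0=B+(I-P_j)\Pi B'\Pi(I-P_j)$. Then $\operatorname{top}(H_0)=P_j$, with a spectral gap of at least $0.4\,v_j\sqrt L$. Because $\|\Pi P_j-P_j\|\le10/L$ and $P_jB'=0$, estimate (14) gives $\|H-H_0\|=o(1)$. The Davis–Kahan inequality yields $\|\operatorname{top}(H)-P_j\|=o(1)$. ∎

## D Proof of Lemma 5

Replace each $P_j$ by the complex projector $u_ju_j^*$. This divides the squared norm of the cumulant by $2^q$. Now $Z_i=U^{\otimes m_i}\Lambda_i(U^*)^{\otimes m_i}$, where $\Lambda_i=\sum_jc_{ij}(e_je_j^*)^{\otimes m_i}$ and the $e_j$ are the coordinate vectors of $\mathbb C^h$.

Put $\Lambda=\bigotimes_i\Lambda_i$. Number its $q$ tensor factors, which we call *slots*, and let permutations act by permuting slots. The unitary integration formula [6], combined with the factorization of Jucys [11], states that for $h\ge q$,

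$$\mathbb E\bigotimes_iZ_i=\Big(\sum_{\pi\in S_q}\operatorname{tr}(\pi^{-1}\Lambda)\,\pi\Big)\prod_{s=1}^q\Big(h+\sum_{s'<s}(s'\ s)\Big)^{-1}.$$

Expanding each inverse as an absolutely convergent geometric series gives

$$\mathbb E\bigotimes_iZ_i=h^{-q}\sum_\pi\sum_{\ell\ge0}\sum_{\tau_1,\dots,\tau_\ell}(-h)^{-\ell}\operatorname{tr}(\pi^{-1}\Lambda)\;\pi\tau_1\cdots\tau_\ell . \tag{15}$$

The inner sum runs over *monotone words*: sequences of transpositions whose larger entries are nondecreasing. The same formula holds for every subfamily of the $Z_i$, with the inherited order of slots.

Associate with each term a graph on $\{0,\dots,a\}$. Join $i$ and $i'$ if a cycle of $\pi$, or one of the transpositions, contains a slot of $Z_i$ and a slot of $Z_{i'}$.

Each term is the tensor product of its restrictions to the components of this graph. Conversely, monotone words on disjoint sets of slots merge into a unique monotone word. So the sums of connected terms, taken for all subfamilies, satisfy the moment–cumulant relations. These relations determine the cumulants. Hence $\operatorname{cum}(Z_0,\dots,Z_a)$ is the sum of the connected terms in (15).

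Suppose $\pi$ alone produces $\nu$ components, where $\nu\le q$. The trace $\operatorname{tr}(\pi^{-1}\Lambda)$ is the sum of $\prod_ic_{ij_i}$ over the labels $(j_0,\dots,j_a)$ that are constant on each component. Thus

$$|\operatorname{tr}(\pi^{-1}\Lambda)|\le h^\nu\prod_i\gamma_i .$$

A connected term needs $\ell\ge\nu-1$ transpositions, and there are at most $(q^2/2)^\ell$ words of length $\ell$. Every permutation of slots has Frobenius norm $h^{q/2}$. Since $h\ge q^2$, the complex cumulant has norm at most

$$q!\,h^{-q/2}\max_{1\le\nu\le q}\;h^\nu\sum_{\ell\ge\nu-1}\Big(\frac{q^2}{2h}\Big)^{\ell}\prod_i\gamma_i\;\le\;q^{3q}\,h^{1-q/2}\prod_i\gamma_i .$$

Squaring and restoring the factor $2^q\le q^{2q}$ completes the proof. ∎
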